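# SKI Without Nyström: A Short Proof of the Asymmetric SKI Error Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured Kernel Interpolation (SKI) approximates an $n\times n$ kernel matrix using $r$ inducing points. The main theorem of Moreno, Mei and Walters [1] bounds the distance from asymmetric SKI to the optimal rank $r$ approximation. Their proof passes through the Nyström approximation, which brings in the inverse of the inducing Gram matrix, a ratio of singular values and the Nyström error. We give a short proof that uses none of these. It needs only the Lagrange remainder, the definition of an optimal approximation, the triangle inequality and the parallelogram law. It also gives more: two of the three terms in the bound disappear, and the third loses a factor of order $\sqrt r$. For linear interpolation the result is optimal within a factor $2\sqrt2$. For higher degrees, [1] relies on a bound on the interpolation weights. We cover every case in which that bound holds, and show that the inequality of [1] can fail without it.

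## 1 Introduction

Toeplitz Neural Networks [2] mix tokens by applying Toeplitz matrices $T_{ij}=k(i-j)$, where $k$ is a learned kernel that need not be symmetric. To apply them faster, [1] replaces the smooth part of each matrix by an SKI factorization $WAW^\top$ [3]. Here $A$ is a small Gram matrix on inducing points and $W$ holds interpolation weights.

The main error bound of [1], its Theorem 1, compares $WAW^\top$ with the optimal rank $r$ approximation of $T$. The proof treats SKI as a perturbation of the Nyström approximation $FA^{-1}B$. This has two costs: 1) interpolation errors must be carried through $A^{-1}$, once from each side; 2) the Nyström error is left in the bound.

In this paper, we observe that every matrix of the form $WY$ has rank at most $r$, so the optimal approximation is at least as close to $T$ as any of them. Interpolation already supplies good choices of $Y$, which makes the Nyström approximation unnecessary.

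We make three contributions: 1) a short, inverse-free proof of Theorem 1 of [1]; 2) by the same proof, a stronger bound that also allows singular $A$; 3) examples showing that our bound has the right order and that the bound of [1] does not extend to all degrees. Section 2 discusses earlier work. Section 3 sets up the problem and describes our approach. Section 4 states the results, and Section 5 concludes. Appendix A contains the entire proof of the main theorem and does not depend on Appendix B.

## 2 Related

The closest papers are [1] and [4]. [1] proved the bound that we revisit, building on the asymmetric Nyström method of [5]. [4] analyzed SKI for Gaussian processes. It bounds the distance to the exact Gram matrix by splitting each entry's error into a single and a nested interpolation error. We use the same splitting, which is standard for tensor product interpolation. However, we compare with the optimal rank $r$ matrix, as [1] does.

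Also related are error bounds for best low-rank approximation. Approximating a kernel in one variable to obtain a low-rank competitor is a classical idea; see [6] and, more recently, [7]. Our first competitor is of this kind.

Combining optimality with the triangle inequality is familiar from sparse recovery, where it costs a factor of two [8]. [9] improved this factor for sparse vectors. For linear interpolation, the factor-two argument and the splitting above would give the first term of the bound of [1] when $r\ge4$. We choose the competitors differently and reach every $r$.

Finally, the exponential instability of high-degree interpolation at equally spaced points is well known, including for band-limited functions [10]. Our counterexample transfers it to SKI.

## 3 Approach

We fix notation in Section 3.1 and recall the bound of [1] in Section 3.2. Section 3.3 describes our argument.

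### 3.1 Preliminaries: Asymmetric SKI

Let $p_1<\dots<p_r$ be inducing points with equal spacing $h$, and let the observation points $1,\dots,n$ lie in $[p_1,p_r]$. Fix an interpolation degree $N$ with $1\le N\le r-1$. Let $k$ be $N+1$ times continuously differentiable on $[p_1-p_r,\,p_r-p_1]$, with $|k^{(N+1)}|\le L$. For $1\le i,j\le n$ and $1\le a,b\le r$, set

$$
T_{ij}=k(i-j),\qquad A_{ab}=k(p_a-p_b),\qquad B_{aj}=k(p_a-j),\qquad F_{ib}=k(i-p_b).
$$

Row $i$ of $W\in\mathbb R^{n\times r}$ contains the Lagrange weights at $i$ for the $N+1$ inducing points closest to $i$. Call these points $q_1,\dots,q_{N+1}$, in order of distance from $i$. Define

$$
\psi_N(i)=\prod_{l=1}^{N+1}(i-q_l),\qquad
\varepsilon=\max_{1\le i\le n}\frac{|\psi_N(i)|}{(N+1)!}\,L,\qquad
\Lambda=\max_{1\le i\le n}\sum_{a=1}^r|W_{ia}|.
$$

For linear interpolation the weights are nonnegative and sum to one, so $\Lambda=1$.

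Our only analytic tool is the Lagrange remainder formula [11, Theorem 3.1.1]. For $f\in C^{N+1}[p_1,p_r]$, it says that the interpolation error at $i$ equals $\psi_N(i)f^{(N+1)}(\xi)/(N+1)!$ for some $\xi\in[p_1,p_r]$. Hence

$$
\Big|f(i)-\sum_a W_{ia}f(p_a)\Big|\le\varepsilon\qquad\text{whenever } |f^{(N+1)}|\le L. \tag{1}
$$

Let $T_{r,opt}$ be any best approximation to $T$ of rank at most $r$, in either the spectral or the Frobenius norm. Since $\|\cdot\|_2\le\|\cdot\|_F$, either definition gives

$$
\|T-T_{r,opt}\|_2\le\|T-X\|_F\qquad\text{whenever }\operatorname{rank}X\le r. \tag{2}
$$

### 3.2 The Nyström Based Bound

Write $E_{SKI}=WAW^\top-T_{r,opt}$ and, for non-singular $A$, $E_{nyst}=FA^{-1}B-T_{r,opt}$. With $\sigma_j$ denoting the $j$th largest singular value, Theorem 1 of [1] states that

$$
\|E_{SKI}\|_2\le (N+1)\,n\sqrt r\,\varepsilon
+\sqrt{nr}\,\varepsilon\,\frac{\min(\sigma_1(F),\sigma_1(B))}{\sigma_r(A)}
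+\|E_{nyst}\|_2. \tag{3}
$$

Three details of the printed statement need comment.

1. It gives the domain of $k$ as $[p_1,p_r]$. The matrices evaluate $k$ at differences of points in that interval, so we use the interval of differences.
2. It prints $\psi_N$ with $N$ factors. The Lagrange remainder has $N+1$, and [1] uses $N+1$ when it evaluates the linear case as $h^2/8$. We do the same. The version with $N$ factors is false (Appendix B.2).
3. It specifies linear interpolation but writes the bound for a general degree $N$. Its proof uses $\Lambda\le N+1$. This is automatic in the linear case, but not for every degree.

We prove (3) for linear interpolation, and for every higher degree under the same inequality $\Lambda\le N+1$. Section 4.2 shows that some such restriction is necessary.

### 3.3 Interpolating One Variable at a Time

Interpolating the first variable takes $T$ to $WB$. Interpolating the second takes $WB$ to $WAW^\top$. By (1), both steps change each entry only slightly.

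The intermediate matrix $WB$ already has rank at most $r$, so it is a competitor in (2). So is $2WB-WAW^\top$, the reflection of the SKI matrix through $WB$. Reflection reverses the sign of the second interpolation error, so the cross terms cancel when we add the squared errors of the SKI matrix and its reflection.

## 4 Theory

Section 4.1 gives the main theorem. Section 4.2 examines its sharpness and the role of the degree.

### 4.1 Matrix Approximation Spectral Norm Error

The following bound holds whether or not $A$ is singular.

**Theorem 1.** *In the setting of Section 3.1,*

$$
\|E_{SKI}\|_2\le n\varepsilon\,\min\Big\{2+\Lambda,\ 2\sqrt{1+\Lambda^2}\Big\}. \tag{4}
$$

*For linear interpolation, and for any degree with $\Lambda\le N+1$, the right side is at most $(N+1)\,n\sqrt r\,\varepsilon$. In these cases (3) therefore holds whenever $A$ is non-singular.*

*Proof.* See Appendix A. $\square$

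Thus the first term of (3) is already an upper bound. For linear interpolation, $\varepsilon\le Lh^2/8$, and we obtain

$$
\|E_{SKI}\|_2\le2\sqrt2\,n\varepsilon\le\frac{\sqrt2}{4}\,nLh^2 .
$$

### 4.2 Sharpness and Higher Degrees

Since (4) holds for any $\Lambda$, it gives (3) whenever $2+\Lambda\le(N+1)\sqrt r$. For moderate degrees, including the cubic case mentioned in [1], this is automatic.

**Proposition 1.** *Let $A$ be non-singular. With no assumption on $\Lambda$, (3) holds for all $N\le8$. It also holds for any fixed $N$ once $r$ exceeds a threshold depending only on $N$.*

*Proof.* See Appendix B.1. $\square$

Next, the constant $2\sqrt2$ for linear interpolation cannot be replaced by one below $1$.

**Proposition 2.** *Let $N=1$ and $r\ge3$. There are examples with $n$ arbitrarily large and $\|E_{SKI}\|_2\ge n\varepsilon>0$.*

*Proof.* See Appendix B.2. $\square$

Finally, no proof can give (3) for all degrees without restriction.

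**Proposition 3.** *For every sufficiently large $N$, there is an example with $k$ infinitely differentiable and $A=I$ in which (3) fails.*

*Proof.* See Appendix B.3. $\square$

## 5 Conclusion

We proved the SKI error bound of [1] by comparing the optimal rank $r$ approximation with matrices that interpolation already provides. This removes the Nyström approximation and all singular value estimates from both the proof and the bound. For linear interpolation the error is at most $2\sqrt2\,n\varepsilon$, and the best constant lies between $1$ and $2\sqrt2$. As in [1], the analysis concerns the smooth component of the Toeplitz matrix and does not address how to identify the sparse one.

# Appendix

## A Proof of Theorem 1

Set

$$
D=T-WB,\qquad G=W(B-AW^\top),\qquad\text{so that}\qquad T-WAW^\top=D+G.
$$

Applying (1) to $x\mapsto k(x-j)$ gives $|D_{ij}|\le\varepsilon$. Applying it to $y\mapsto k(p_a-y)$ gives $|(B-AW^\top)_{aj}|\le\varepsilon$, and hence $|G_{ij}|\le\Lambda\varepsilon$. Thus $\|D\|_F\le n\varepsilon$ and $\|G\|_F\le\Lambda n\varepsilon$.

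For every $Y\in\mathbb R^{r\times n}$, the matrix $WY$ has rank at most $r$. The triangle inequality and (2) give

$$
\|E_{SKI}\|_2\le\|D+G\|_F+\|T-WY\|_F .
$$

Taking $Y=B$ gives $T-WY=D$, so $\|E_{SKI}\|_2\le(2+\Lambda)n\varepsilon$. Taking $Y=2B-AW^\top$ gives $T-WY=D-G$. By $u+v\le\sqrt{2(u^2+v^2)}$ and the parallelogram law,

$$
\|E_{SKI}\|_2\le\|D+G\|_F+\|D-G\|_F\le2\sqrt{\|D\|_F^2+\|G\|_F^2}\le2\sqrt{1+\Lambda^2}\;n\varepsilon .
$$

This proves (4).

To compare constants, recall that $r\ge N+1$. If $N=1$, then $2\sqrt{1+\Lambda^2}=2\sqrt2\le(N+1)\sqrt r$. If $N\ge2$ and $\Lambda\le N+1$, then $2+\Lambda\le N+3\le\frac53(N+1)\le(N+1)\sqrt r$. The other two terms of (3) are nonnegative, so (3) follows. $\square$

## B Proofs for Sharpness and Higher Degrees

### B.1 Proof of Proposition 1

Theorem 1 covers $N=1$, so let $N\ge2$. In Newton form, the interpolant of $f$ at $i$ is the linear interpolant on $q_1,q_2$ plus

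$$
\sum_{j=2}^N f[q_1,\dots,q_{j+1}]\prod_{l=1}^j(i-q_l).
$$

The points $q_1,\dots,q_{j+1}$ form a block of consecutive grid points. Their divided difference is therefore a $j$th finite difference divided by $j!\,h^j$, and the absolute values of its coefficients sum to $2^j/(j!\,h^j)$.

Also, $|i-q_1||i-q_2|\le h^2/4$, and $|i-q_l|\le(l-1)h$ for $l\ge2$. The product above thus has absolute value at most $(j-1)!\,h^j/4$. It follows that

$$
\Lambda\le c_N:=1+\sum_{j=2}^N\frac{2^{j-2}}{j}.
$$

By (4), inequality (3) holds once $2+c_N\le(N+1)\sqrt r$. This proves the second claim. The first follows from $r\ge N+1$ and the table below.

| $N$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| $2+c_N$, rounded up | 4 | 5 | 6 | 7 | 10 | 15 | 23 |
| $(N+1)^{3/2}$, rounded down | 5 | 8 | 11 | 14 | 18 | 22 | 27 |

$\square$

### B.2 Proof of Proposition 2

Let $h$ be a positive even integer. Take $p_a=(a-1)h$, $n=(r-1)h$, $k(t)=t^2$ and $L=2$. Then $\varepsilon=h^2/4$. The matrix $T$ has rank at most $3$, so $T_{r,opt}=T$.

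Linear interpolation reproduces $1$ and $x$, and overestimates $x^2$ at $i$ by $v_i=|\psi_1(i)|$. Expanding $(p_a-p_b)^2$ therefore gives $(E_{SKI})_{ij}=v_i+v_j$. With $\mathbf 1$ the all-ones vector,

$$
\|E_{SKI}\|_2\ge\frac{\mathbf 1^\top E_{SKI}\mathbf 1}{n}
=2(r-1)\sum_{m=1}^h m(h-m)=\frac{n(h^2-1)}3\ge\frac{nh^2}4=n\varepsilon .\qquad\square
$$

This example also shows that $\psi_N$ needs $N+1$ factors. Take $r=3$ and let $h\to\infty$, so that $\|E_{SKI}\|_2\ge h^3/2$. The matrix $A/h^2$ is fixed and has determinant $8$. Hence $\sigma_1(F)/\sigma_3(A)=O(\sqrt h)$.

Quadratic interpolation is exact for this kernel, so its weight matrix $Q$ satisfies $F=QA$ and $T=QB$. Thus $FA^{-1}B=T$ and $E_{nyst}=0$. If $\psi_1$ had only one factor, $\varepsilon$ would be $h/2$. The right side of (3) would then be $O(h^2)$, which is eventually smaller than the left.

### B.3 Proof of Proposition 3

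Fix a positive even integer $h$. Take $r=N+1$, $p_a=(a-1)h$, $n=Nh$ and

$$
k(t)=\int_0^1\cos(\pi st/h)\,ds=\frac{\sin(\pi t/h)}{\pi t/h}.
$$

Then $A=I$ and $|k|\le1$, and we may take $L=(\pi/h)^{N+1}$.

We first bound the right side of (3). Since $|i-q_l|\le lh$, we have $\varepsilon\le\pi^{N+1}$. Since $|k|\le1$, we have $\|F\|_2,\|B\|_2\le\sqrt{nr}$ and $\|T\|_F\le n$. Taking $X=0$ in (2) gives $\|T_{r,opt}\|_2\le2n$, so $\|E_{nyst}\|_2\le nr+2n$. The right side of (3) is therefore $O(N^{5/2}\pi^N)$.

For the left side, consider row $i=h/2$ of $W$. We have $\prod_{l=0}^N|\tfrac12-l|\ge(N-1)!/4$, and $|\tfrac12-m|\le N$ for $0\le m\le N$. Hence

$$
|W_{i,m+1}|=\frac{\prod_{l=0}^N|\frac12-l|}{|\frac12-m|\;m!\,(N-m)!}\ge\frac1{4N^2}\binom Nm .
$$

The absolute values in this row sum to at least $2^N/(4N^2)$. Since $A=I$, Cauchy–Schwarz gives

$$
\|E_{SKI}\|_2\ge(WW^\top)_{ii}-\|T_{r,opt}\|_2\ge\frac{4^N}{16N^4(N+1)}-2Nh .
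$$

Because $4>\pi$, this exceeds the right side of (3) for all sufficiently large $N$. $\square$
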